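# On the Depth Hierarchy of Global Self-attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** One extra layer is known to make a causally masked transformer more powerful. For global (unmasked) softmax self-attention, the known separations either stop at one layer or rest on complexity conjectures. We prove an unconditional depth hierarchy for the exact classification of numerical tokens. For every $L$, a transformer with $L+1$ layers and constant width decides a problem for which $L$ layers need width $n^{\Omega(1)}$ on $n$ tokens. The lower bound allows infinite precision, arbitrary positional encodings, and feed-forward blocks of unlimited size. We then consider networks without positional encodings that serve all input lengths. For these, $k$ steps of label propagation need exactly $k$ attention layers at any width, and no number of layers reproduces the decisions of one third-order attention head.

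## 1 Introduction

In a global self-attention layer, every token reads every other token. This is the mechanism of transformer encoders [1], set transformers and graph transformers. In a message-passing network, depth matters because it bounds the receptive field. A global layer already sees the whole input, so it is less clear whether a layer can always be traded for more heads or a larger feed-forward block.

Chen, Peng and Wu [2] answered this question for decoders of bounded precision, showing that the removal of one layer can cost polynomial width. Their proof uses the fact that early tokens never hear from later ones. For unmasked softmax attention, we know of no unconditional separation between $L$ and $L+1$ layers when $L\ge 2$.

We settle the question for numerical tokens in exact arithmetic. Each of our tasks asks for one bit per token, namely whether a score exceeds a threshold. Theorem 4.2 gives a polynomial width gap between $L$ and $L+1$ layers for every $L$. The shallower network may be designed for one input length, and may use a different interaction function for every pair of positions.

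Our second result recovers a notion of receptive field for global attention. We add a few tokens of infinitesimal frequency to the input and record how they move the decision boundary. With $L$ attention layers, their joint effect factors over forests that extend at most $L$ edges from the token being classified. Theorem 4.5 uses this to determine the exact depth of label propagation, and to separate third-order attention from pairwise attention of every depth.

Section 2 discusses earlier work, and Section 3 defines the networks and the tasks. Section 4 contains the two theorems and their proofs. Section 5 concludes with the limits of the results.

## 2 Related Work

Lower bounds for one attention layer follow from communication complexity [3] and, at infinite precision, from VC dimension [4]. Both papers introduce higher-order attention to overcome these limits, and [3] conjectures that a limitation on triple-wise interactions persists for deep transformers. The multi-layer bounds of [5] assume a conjecture on massively parallel computation. Unconditional hierarchies are known for masked models of limited precision [2, 6]. Depth separations are also known for attention with the softmax and the activations removed [7]. See [8] for a recent account of how little is known about multi-layer models.

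For sets and graphs, pairwise interaction has been separated from pooling, both at fixed size [9] and uniformly over all sizes [10]. These results concern regression and correspond to the lowest level of our second hierarchy. Our forest expansion is analogous to the description of message passing by tree homomorphism counts [11]. The view of a transformer as a map on probability measures is standard [12].

Three techniques are borrowed. Jacobian rank as a measure of transmitted information goes back to Abelson [13]. The use of nearby level sets to handle a multiple root is due to Bürgisser [14]. Lemma 4.4 adapts the depth hierarchy for set-multilinear formulas of Limaye, Srinivasan and Tavenas [15], which builds on [16]. We prove that lemma in full, because a gap of exactly one layer requires a particular form of it.

## 3 Global Self-attention Networks

### 3.1 The Model

The input consists of $n$ real vectors $z_1,\dots,z_n$. An $L$-layer network sets $u_i^{(0)}=z_i$ and computes

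$$
h_i^{(l)}=\phi_i^{(l)}\big(u_i^{(l)}\big),\qquad 
u_i^{(l)}=\Big(h_i^{(l-1)},\ \frac1n\sum_{j=1}^n\psi_{ij}^{(l)}\big(h_i^{(l-1)},h_j^{(l-1)}\big)\Big). \tag{1}
$$

Its outputs are $h_i^{(L)}\in\{0,1\}$. Its *width* $m$ is the largest dimension of any $u_i^{(l)}$ with $l\geq 1$. Throughout, analytic means real-analytic.

**Definition 3.1.** A map $\phi$ is *tame* if, for every analytic map $\gamma$ from a nonempty open set $U\subseteq\mathbb R^p$ into its domain, $\phi\circ\gamma$ is analytic on some nonempty open subset of $U$.

**Assumption 1.** All maps $\phi_i^{(l)}$ and $\psi_{ij}^{(l)}$ are tame.

**Remark.** Tame maps are closed under composition and concatenation, by shrinking $U$ repeatedly. They include analytic maps, ReLU, the step function, rounding, square roots and division, with any convention at zero. Every finite feed-forward block built from these operations is therefore allowed.

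For softmax attention, $\psi$ lists the numerator and denominator terms of each head, and $\phi$ performs the division. A transformer with $H$ heads and embedding dimension $e$ thus has width $O(He)$. The dependence on $i$ and $j$ covers absolute, relative and rotary positional encodings, as well as masks.

### 3.2 Threshold Problems

Write a token as $z_i=(x_i,t_i)$ with $t_i\in\mathbb R$. A *score* $F$ assigns a number $F_i(x_1,\dots,x_n)$ to each token. A network *decides* $F$ if, on all rational inputs, $h_i^{(L)}=1$ exactly when $F_i>t_i$. We study three scores.

**Product attention.** Here $x_i$ contains values $v_{i,1},\dots,v_{i,d}\in\mathbb R$, a key $k_i\in\mathbb R^2$, and queries $q_{i,1},\dots,q_{i,d}\in\mathbb R^2$. Let

$$
s_i^{(0)}=\prod_{c=1}^d v_{i,c},\qquad 
s_i^{(l)}=\prod_{c=1}^d\ \sum_{j=1}^n \operatorname{softmax}_j\big(\langle q_{i,c},k_j\rangle\big)\,s_j^{(l-1)} .
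$$

The score $\mathrm{PA}_{l,d}$ is $s^{(l)}$. For all $n$, it is decided by one $l$-layer softmax transformer with $d$ heads and width $O(d)$, whose feed-forward blocks only multiply.

**Label propagation.** Here $x_i=(a_i,v_i)\in\mathbb R^2$ and $P_{ij}=\operatorname{softmax}_j(a_ia_j)$. The score $\mathrm{LP}_k=P^kv$ diffuses the labels for $k$ steps over the similarity graph of the features, as in [17]. It is decided by $k$ single-head softmax layers followed by a linear threshold.

**Third-order attention.** On the same tokens, let

$$
\mathrm{TA}_i=\frac{\sum_{j,j'}e^{a_ia_j+a_ja_{j'}+a_{j'}a_i}\,v_jv_{j'}}{\sum_{j,j'}e^{a_ia_j+a_ja_{j'}+a_{j'}a_i}} .
$$

This is one head of Strassen attention [4], a special case of the third-order attention of [3].

## 4 Theoretical Analysis of Depth

Both lower bounds follow the same plan. We find the first place where the network reacts to the decision boundary, extract an analytic equation for the boundary there, and differentiate that equation.

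### 4.1 Analytic Tools

The rank of a map at a point means the rank of its Jacobian.

**Lemma 4.1.** *Let $u$ be analytic on a nonempty open set $\Theta$, with maximal rank $\rho$, and let $\phi$ be tame. Then there are a nonempty open $\Theta'\subseteq\Theta$, a splitting of coordinates $u=(u',u'')$, and an analytic map $\eta$ on an open set $W\subseteq\mathbb R^\rho$ such that:*

1. *on $\Theta'$, the map $u'$ has rank $\rho$ and takes values in $W$, and $u''=\eta(u')$;*
2. *the map $w\mapsto\phi(w,\eta(w))$ is analytic on $W$.*

*Proof.* Near a point of rank $\rho$, the constant rank theorem gives the first property, with $W=u'(\Theta')$. Apply tameness to $w\mapsto(w,\eta(w))$ to shrink $W$, and replace $\Theta'$ by the preimage of the smaller set. ∎

Wherever the relation $u''=\eta(u')$ holds, $\phi(u)$ is therefore an analytic function of $u$.

We also need two differentiation rules. For commuting derivatives $\partial_1,\partial_2,\dots$, write $\partial_S=\prod_{c\in S}\partial_c$. For $S\neq\emptyset$, the chain rule reads

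$$
\partial_S\,\chi(w)=\sum_{\{S_1,\dots,S_b\}}\ \sum_{i_1,\dots,i_b}\chi_{i_1\cdots i_b}(w)\ \partial_{S_1}w_{i_1}\cdots\partial_{S_b}w_{i_b}. \tag{2}
$$

The outer sum is over partitions of $S$, and the subscripts of $\chi$ denote partial derivatives. If $g(\cdot,t)$ is constant along $t=\xi(\cdot)$, then

$$
-(\partial_tg)\,\partial_S\xi=\sum\big(\partial_{S_0}\partial_t^{\,b}g\big)\ \partial_{S_1}\xi\cdots\partial_{S_b}\xi . \tag{3}
$$

This sum is over $S_0\subseteq S$ and partitions $\{S_1,\dots,S_b\}$ of $S\setminus S_0$, omitting the term with $S_1=S$.

### 4.2 A Polynomial Gap Between Consecutive Depths

**Theorem 4.2.** *For every $L\ge1$ there are $d\in\mathbb N$ and $c>0$ such that the following holds for all sufficiently large $n$. Under Assumption 1, every $L$-layer network that decides $\mathrm{PA}_{L+1,d}$ on $n$ tokens has width at least $n^c$.*

The gap cannot be more than polynomial in this model, since one layer of width $O(n)$ can copy the whole input to every token.

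To prove the theorem, we divide a set of variables into blocks. A polynomial is *set-multilinear on* a set $S$ of blocks if each of its monomials is a product of exactly one variable from each block of $S$.

**Definition 4.1.** The class $\mathcal P_0(s)$ consists of the scalar multiples of set-multilinear monomials, including constants. A member of $\mathcal P_l(s)$ is a product of factors on pairwise disjoint sets of blocks, where each factor is a sum of at most $s$ members of $\mathcal P_{l-1}(s)$ on the blocks of that factor.

These classes grow with $l$ and $s$. They are closed under scaling and under products on disjoint sets of blocks.

For a function of $X=(X_1,\dots,X_d)$, let $\partial_c$ be the derivative in block $X_c$ along a vector of indeterminates $Y_c$. At a fixed point, $\partial_S$ of the function is a set-multilinear polynomial in $Y$ on $S$.

**Lemma 4.3.** *Give an $L$-layer network of width $m$ an input of $n$ tokens of dimension $3d+3$. Let $t_1=t$ be a variable, and let every other input coordinate be a constant or a single variable of $X$. Suppose that $F$ is a polynomial and that $h_1^{(L)}=\mathbf 1[F(X)>t]$ for all rational $(X,t)$.*

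*Then, at some point $X^*$ of the unit cube, $\partial_{[d]}F$ is a limit of sums of $R$ members of $\mathcal P_L(nR)$. Here $R=(2m)^C$, and $C$ depends only on $L$ and $d$.*

*Proof.* **Finding an equation.** Call the hypersurface $t=F(X)$ the boundary, and call each application of a map $\phi$ or $\psi$ in (1) a gate. We process the gates in order of evaluation. We maintain a boundary point, with $X$ in the open unit cube, near which every processed gate agrees with an analytic function of its input.

The input $u$ of the next gate is analytic near this point. Apply Lemma 4.1 to $X\mapsto u(X,F(X))$ on a small neighborhood, and move to a boundary point over $\Theta'$. Near the new point, $u''-\eta(u')$ vanishes on the boundary. If it vanishes on a full neighborhood, then the gate agrees there with an analytic function of its input, and we continue.

This cannot happen at every gate. Otherwise the Boolean output would be constant on an open set that meets both sides of the boundary. So at some gate, a component $g=\chi(u)$ of $u''-\eta(u')$ vanishes on the boundary but not identically. The map $\chi$ is analytic, and so are all earlier gates.

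**Removing the multiplicity.** Write $g=(t-F)^e\,\omega$, where $e\geq1$ and the analytic function $\omega$ does not vanish identically on the boundary. Choose a nearby $X^*$ with $\omega(X^*,F(X^*))\ne0$. After a change of sign, this value is positive.

By the implicit function theorem, the equation $(t-F)\,\omega^{1/e}=\delta$ has a local solution $t=\xi_\delta(X)$ that is analytic in $(X,\delta)$, with $\xi_0=F$. Hence $\partial_{[d]}\xi_\delta\to\partial_{[d]}F$ at $X^*$ as $\delta\to0$. For small $\delta>0$, we have $g=\delta^e$ and $\partial_tg\neq0$ along $t=\xi_\delta(X)$.

**Counting terms.** Fix such a $\delta$ and evaluate all derivatives at $(X^*,\xi_\delta(X^*))$. Say that a function has type $(l,R)$ if each of its derivatives $\partial_S\partial_t^{\,b}$ with $b\le d$ is a sum of at most $R$ members of $\mathcal P_l(nR)$. Then:

- Each input coordinate has type $(0,1)$.
- By (2), an analytic function of $p$ functions of type $(l,R)$ has type $(l,(2dpR)^{2d})$.
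- An average of $n$ functions of type $(l-1,R)$ has type $(l,R)$.

To reach $g$, we use the second rule at most $2L+1$ times in succession, always with $p\le 2m+3d+3$. We use the third rule at most $L$ times in succession. So $g$ has type $(L,(2m)^{C'})$, where $C'$ depends only on $L$ and $d$.

By (3) and induction on $|S|$, the polynomial $\partial_S\xi_\delta$ is a linear combination of products of derivatives $\partial_{S'}\partial_t^{\,b}g$, with $b\le d$ and disjoint sets $S'$. The numbers of products and of factors are bounded in terms of $d$. Expanding these products proves the lemma. ∎

The next lemma supplies a polynomial that is just out of reach of this representation.

**Lemma 4.4.** *For every $L\geq1$ there are positive integers $d,E$ such that, for every integer $r\ge2$, some set-multilinear polynomial $f$ on $d$ blocks has the following properties.*

1. *It is a sum of at most $r^E$ members of $\mathcal P_L(r^E)$. Replacing every sum in this representation by an average multiplies $f$ by a positive constant.*
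2. *It is not a limit of sums of fewer than $r$ members of $\mathcal P_L(r^{(L+4)E})$.*

*Proof.* Let $\lambda$ be the golden ratio, and let $\Phi_j$ be the Fibonacci numbers, with $\Phi_{-1}=1$ and $\Phi_0=0$. For $j\ge1$ we have $\lambda^{j-2}\le\Phi_j\le\lambda^{j-1}$. Choose an integer $\alpha\ge5$ such that $K=\lambda^{2\alpha}$ satisfies

$$
K/4\ \ge\ L(L+4)\lceil\lambda^{\alpha+3}\rceil+1. \tag{4}
$$

Put $j_l=(2^{l+1}-1)\alpha$ for $-1\le l\le L$, and set

$$
\kappa=j_L-1,\quad A=\Phi_\kappa,\quad B=\Phi_{\kappa+1},\quad d=A+B,\quad E=\lceil\lambda^{\alpha+3}\rceil A .
$$

Take $B$ positive blocks with $A$ *slots* each, and $A$ negative blocks with $B$ slots each. A block has one variable for each assignment of values in $[r]$ to its slots. For a set $S$ with $p$ positive and $p'$ negative blocks, let $w(S)=pA-p'B$.

**Imbalance.** Since $A$ and $B$ are coprime, $|w(S)|\ge1$ for every nonempty proper $S$. For small sets we use the identity

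$$
A^2(p^2-pp'-p'^2)=p'^2(B^2-AB-A^2)+w(S)\big(pA+p'(B-A)\big).
$$

For nonempty $S$, the integer $p^2-pp'-p'^2$ is nonzero. Also $B^2-AB-A^2=\pm1$ and $0\le B-A\le A$. Thus $A^2\le|S|^2+|w(S)|\,A\,|S|$, which gives

$$
|w(S)|\ge \frac{A}{2|S|}\qquad\text{whenever }1\le|S|\le A/2. \tag{5}
$$

**Construction.** For $0\le j\le\kappa+1$, call $S$ a $j$-set if $p=\Phi_j$ and $p'=\Phi_{j-1}$. The Fibonacci recurrence gives two facts. A $j$-set has $|w(S)|=\Phi_{\kappa+1-j}$. For $j'\ge j$, a $j'$-set splits into $\Phi_{j'-j+1}$ sets, each of which is a $j$-set or a $(j+1)$-set.

The set of all blocks is a $j_L$-set, and we call it the group of level $L$. Recursively split each group of level $l$ into groups of level $l-1$, each a $j_{l-1}$-set or a $(j_{l-1}+1)$-set. The groups of level $-1$ are single blocks. Since $j_l-2j_{l-1}=\alpha$, the subgroups $S'$ of a group of level $l$ satisfy

$$
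\sum_{S'}|w(S')|\le\Phi_{j_l-j_{l-1}+2}\,\Phi_{\kappa+1-j_{l-1}}\le\lambda^{\alpha+\kappa+1}\le E.
$$

Working upward, match as many of the remaining positive and negative slots as possible within each group. A group $S$ leaves $|w(S)|$ slots unmatched, so each group creates at most $E$ new pairs. At the top, the matching is perfect. Every assignment to all slots selects one variable from each block. Let $f$ be the sum of the resulting monomials, over the assignments that agree on every matched pair.

Define the same sum for any group, with the values of its unmatched slots fixed. Once we also fix the values of its new pairs, the sum factors over its subgroups. By induction, the sum for a group of level $l$ consists of at most $r^E$ members of $\mathcal P_l(r^E)$. The number of summands depends only on the group, so averaging only rescales the result. This proves the first property.

**Rank.** Arrange the coefficients of a set-multilinear polynomial on $S$ in a matrix. The rows are indexed by monomials on the positive blocks, and the columns by monomials on the negative blocks. Following [15], let $\operatorname{relrk}$ be the rank of this matrix divided by the geometric mean of its two dimensions.

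This quantity is subadditive, multiplicative on disjoint sets of blocks, and at most $r^{-|w(S)|/2}\le 1$. Upper bounds on it survive limits. The matrix of $f$ is a permutation matrix, so $\operatorname{relrk}f=1$.

Let $D_l=K^{2^{l+1}-1}$. Then $D_l=KD_{l-1}^2$ and $D_{L-1}=\lambda^{j_L-\alpha}\le A/2$. We claim that, for $l\le L-1$, every member of $\mathcal P_l(s)$ on at least $D_l$ blocks satisfies

$$
\operatorname{relrk}\le s^l\,r^{-KA/4}. \tag{6}
$$

A monomial on at least $K$ blocks has relative rank at most $r^{-KA/2}$, which settles $l=0$. Let $l\geq1$. If some factor has at least $D_{l-1}$ blocks, apply the induction hypothesis to its summands. Otherwise there are at least $D_l/D_{l-1}$ factors on nonempty sets of blocks. By (5), their values of $|w|$ add up to at least $AD_l/(2D_{l-1}^2)=KA/2$. This proves (6).

Now let $s=r^{(L+4)E}$, and consider a member of $\mathcal P_L(s)$ on all $d$ blocks. If it has two factors on nonempty sets of blocks, each has relative rank at most $r^{-1/2}$. If it has only one, then (6) and (4) bound its relative rank by $s^Lr^{-KA/4}\le1/r$. In both cases the member has relative rank at most $1/r$, and the second property follows. ∎

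**Proof of Theorem 4.2.** Take $d,E$ from Lemma 4.4 and let $r=\lfloor n^{1/((L+2)E)}\rfloor$. Unfold the representation of $f$ into a tree with product nodes at levels $0,\dots,L$. Add a root at level $L+1$ whose only factor is $f$. Each product has at most $d$ factors, so there are $O(r^{(L+1)E})$ product nodes. This is less than $n$ when $n$ is large.

Assign one token to each product node, with the root as token 1, and call the other tokens dummies. Give each sum in the tree its own positive integer name. A token carries the name of the sum in which it occurs. Dummies carry the name $0$, and the root carries $-1$. We specify the input as follows.

- A token with name $\nu$ has key $(\nu,\nu^2)$.
- A token of positive level uses one head for each factor, with query $\beta(2\nu,-1)$ for the factor named $\nu$. Here $\beta$ is a positive integer. All remaining heads use $\nu=0$.
- A token of level 0 has the variables of its monomial as values. All remaining values are 1.
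- All thresholds other than $t_1$ are 0.

The query for $\nu$ gives a token named $\nu'$ the logit $\beta(\nu^2-(\nu-\nu')^2)$. As $\beta\to\infty$, that head tends to the average over the tokens named $\nu$. Hence the score of token 1 is a polynomial $F_\beta(X)$ of bounded degree that tends to a positive multiple of $f(X)$. It follows that $\partial_{[d]}F_\beta$ tends to the same multiple of $f(Y)$, uniformly over the unit cube.

Suppose that an $L$-layer network of width $m$ decides the score. Applying Lemma 4.3 for every $\beta$ shows that $f$ is a limit of sums of $R=(2m)^C$ members of $\mathcal P_L(nR)$. For large $n$ we have $n\le r^{(L+3)E}$, so $R<r$ would contradict Lemma 4.4. Therefore $(2m)^C\ge r$, which proves the theorem. ∎

### 4.3 The Exact Depth of Label Propagation

The score in Theorem 4.2 was designed to be hard. We now turn to the two standard scores of Section 3.2, in the setting where one network handles all input sizes.

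**Assumption 2.** The maps in (1) do not depend on $n$, $i$ or $j$, and each $\psi^{(l)}$ is analytic.

We call a layer a *pooling layer* if $\psi^{(l)}$ ignores its first argument, and an *attention layer* otherwise.

**Remark.** Softmax transformers without positional encodings satisfy this assumption, and their token-wise maps need only be tame. Linear attention and virtual nodes with mean readout amount to pooling layers. On an edgeless graph, message passing acts token-wise. So the theorem below also bounds the number of global layers in a graph transformer with real node features, however many local layers it has.

**Theorem 4.5.** *Consider networks that satisfy Assumptions 1 and 2, with any finite width and any finite number of pooling layers.*

1. *For $k\geq 1$, the least number of attention layers in a network that decides $\mathrm{LP}_k$ for all $n$ is $k$.*
2. *No such network decides $\mathrm{TA}$ for all $n$.*

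Replacing the average in (1) by an integral defines $u^{(l)}(z,\mu)$ and $h^{(l)}(z,\mu)$ for any token $z=(x,t)$ and any finitely supported probability measure $\mu$. Each of the two scores likewise becomes a function $F(x,\mu)$, which ignores the thresholds of the atoms of $\mu$. Actual inputs correspond to measures with rational weights, with $z$ one of the atoms.

**Definition 4.2.** A *cell* $\mathcal U$ is specified by finitely many disjoint open boxes $U_0,U_1,\dots$ of tokens and open intervals $J_c\subseteq(0,\infty)$. It consists of the finitely supported probability measures on $\bigcup_cU_c$ with $\mu(U_c)\in J_c$ for all $c$. We use the topology generated by the cells.

For an open box $V$, a *chart* of $V\times\mathcal U$ fixes a number of atoms in each $U_c$. Its coordinates are the point of $V$, the atoms, and their nonnegative weights, and they range over a convex set. A map is *regular* if it is continuous and is analytic in every chart, including at zero weights. Its *rank* is the largest rank attained in any chart.

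Any two points lie in a common chart, and a chart embeds in larger ones by adding atoms of weight zero. Both scores are regular.

Layer $l$ is *analytic on* $\mathcal U$ if, on each $U_c\times\mathcal U$, the state $h^{(l)}$ is an analytic function of $u^{(l)}$. If all earlier layers are analytic on $\mathcal U$, then (1) shows that $u^{(l)}$ is regular on each $U_c\times\mathcal U$.

The next lemma says that once the rank has been attained, further atoms cannot break a relation.

**Lemma 4.6.** *Let $u$ be regular of rank $\rho$. Let $p(\theta)$ be an analytic family of points with positive weights in one chart. Suppose that $u\circ p$ satisfies the first property of Lemma 4.1 on $\Theta'$, with the same $\rho$. Then $u''=\eta(u')$ on a neighborhood of $p(\theta)$, for each $\theta\in\Theta'$.*

*Proof.* Choose a neighborhood $V'\times\mathcal U'$ of $p(\theta)$ on which $u'\in W$. Given any point of it, use the chart that lists the atoms of $p(\theta)$ followed by the atoms of that point.

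In this chart, extended analytically past zero weights, $u$ has constant rank $\rho$ near $p(\theta)$. Its local image is therefore a $\rho$-dimensional manifold. This manifold contains a neighborhood of $u(p(\theta))$ in the graph of $\eta$, so the two coincide locally. Thus $u''-\eta(u')$ vanishes near $p(\theta)$ in the chart. By analyticity and convexity, it vanishes on the whole chart. ∎

**Lemma 4.7.** *Suppose that the network decides one of the two scores $F$. Then there are a layer $l$, a cell $\mathcal U$ on which all earlier layers are analytic, and a point $(z^*,\mu^*)\in U_0\times\mathcal U$ with $t^*=F(x^*,\mu^*)$, for which the following holds. For some analytic $\chi$ and some $e\geq0$, the function*

$$
G=\partial_t^{\,e}\big(\chi\circ u^{(l)}\big)
$$

*vanishes near that point wherever $t=F(x,\mu)$, and $\partial_tG(z^*,\mu^*)\ne0$. Here $\partial_t$ acts only on the argument $z$.*

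*Proof.* Say that a nonempty cell *straddles* if $U_0=V\times I$ and $F(V\times\mathcal U)\subseteq I$. Suppose that $\mu$ has an atom $(x,t)$ with $t=F(x,\mu)$. Then $\mu$ lies in arbitrarily small straddling cells, because $F$ is continuous and ignores thresholds. In particular, straddling cells exist.

We proceed through the layers, starting with $l=0$. Assume that the layers before $l$ are analytic on a straddling cell $\mathcal U$. Put $u=u^{(l)}$ and

$$
\bar u(x,\mu)=u\big((x,F(x,\mu)),\mu\big)\qquad\text{on }V\times\mathcal U.
$$

Choose $N$ such that $N$ atoms per box suffice to attain the rank of $\bar u$ and the rank of $u$ on each $U_c\times\mathcal U$.

Let $\Theta$ parametrize the measures $\mu_\theta\in\mathcal U$ with $N+2$ listed atoms per box, all of positive weight, whose first atom $z_1\in U_0$ satisfies $t_1=F(x_1,\mu_\theta)$. After the coordinate $t_1$ is dropped, $\Theta$ is an open convex subset of an affine space.

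For each atom $z_j$, consider the map $\theta\mapsto u(z_j,\mu_\theta)$. Setting the weights of $z_1$ and $z_j$ to zero leaves at least $N$ atoms per box. It also turns $z_j$ into a free argument if $j\neq1$, and $x_1$ into a free argument if $j=1$. Hence the maximal rank of this map is the rank of $u$ on the corresponding box if $j\ne1$, and the rank of $\bar u$ if $j=1$. By analyticity, this rank is attained in every nonempty open subset of $\Theta$.

Apply Lemma 4.1, with $\phi=\phi^{(l)}$, to these finitely many maps in turn. Fix $\theta$ in the resulting open set. For $j\ne1$, Lemma 4.6 shows that $h^{(l)}$ is an analytic function of $u$ near $(z_j,\mu_\theta)$. For $j=1$, Lemma 4.6 applied to $\bar u$ shows that $u''-\eta(u')$ vanishes near $(z_1,\mu_\theta)$ wherever $t=F(x,\mu)$.

If it vanishes on a full neighborhood, then layer $l$ is analytic on a small straddling cell around $\mu_\theta$, and we go on to the next layer. This cannot happen at every layer. Otherwise the output would be constant near a boundary point, whereas nearby rational inputs lie on both sides of the boundary.

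So at some layer, a component $g=\chi\circ u$ of $u''-\eta(u')$ vanishes on the boundary within a neighborhood, but not on the whole neighborhood. If all its $t$-derivatives vanished on the boundary as well, analyticity would force $g=0$ in every chart through $(z_1,\mu_\theta)$. Let $e+1$ be the least order of a $t$-derivative that does not vanish identically on the boundary. Take for $(z^*,\mu^*)$ a boundary point where this derivative is nonzero. ∎

We now perturb $\mu^*$. Let $y_1,\dots,y_k$ range over a small box around one of its atoms, and let

$$
\mu_\varepsilon=\Big(1-\sum_{i=1}^k\varepsilon_i\Big)\mu^*+\sum_{i=1}^k\varepsilon_i\delta_{y_i},\qquad 
G[S]=\Big(\prod_{i\in S}\frac{\partial}{\partial\varepsilon_i}\Big)G(y_0,\mu_\varepsilon)\Big|_{\varepsilon=0}.
$$

We use this notation for any regular map $G$, with $y_0$ as its first argument.

**Definition 4.3.** Let $H$ be a graph on $\{0\}\cup S$. An *$H$-term* is a product of analytic functions, each depending on one variable $y_p$ or on two variables $y_p,y_q$ joined by an edge of $H$. A forest has *height at most $L$* if every vertex connected to 0 is within distance $L$ of it. A map $G$ has height at most $L$ if every $G[S]$ is a finite sum of terms over such forests.

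**Lemma 4.8.** *If a network with $L$ attention layers decides $F$, then $F$ has height at most $L$ for $y_0$ near $x^*$.*

*Proof.* An analytic function of maps of height at most $L'$ has height at most $L'$. Indeed, each summand of (2) joins forests that share only the root, and multiplies by a function of $y_0$.

Next let the states $h$ have height at most $L'$ on every box of the cell, and consider

$$
\int\psi\big(h(y_0,\mu_\varepsilon),h(z,\mu_\varepsilon)\big)\,d\mu_\varepsilon(z).
$$

Expand each summand of this integral by (2). There are two kinds of summand.

- For an atom $z$ of $\mu^*$, the forests from the second argument are rooted at a constant. Their edges to that root become functions of one variable, so these forests are not connected to 0. The weight $1-\sum_i\varepsilon_i$ adds at most an isolated vertex.
- The summand for $z=y_i$ has weight $\varepsilon_i$. It contributes only if $i\in S$, and then only the derivatives in $S\setminus\{i\}$ act on $\psi$. We obtain a forest rooted at 0 and a disjoint forest rooted at $i$, multiplied by a derivative of $\psi$. This last factor is a function of $(y_0,y_i)$, and it adds the edge $\{0,i\}$.

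The integral therefore has height at most $L'+1$. In a pooling layer the added edge is absent, so the height does not grow. It follows that the function $\chi\circ u^{(l)}$ of Lemma 4.7 has height at most $L$.

Differentiating in a coordinate of the root preserves this bound, so it holds for $G$ and all its $t$-derivatives. Substituting $t=F(x,\mu^*)$ changes only the root variable, and also preserves the bound. Finally, apply (3) to the identity $G((x,F(x,\mu_\varepsilon)),\mu_\varepsilon)=0$. The divisor $\partial_tG$ depends only on the root and is nonzero near $x^*$. Each product in (3) joins forests that share only the root. Induction on $|S|$ proves the lemma. ∎

It remains to show that an exponential edge cannot be rerouted through other vertices. Call a function *separable* if it is a finite sum of products of analytic functions of single variables $y_p$. Let $a_p$ be the feature coordinate of $y_p$.

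**Lemma 4.9.** *Let $H$ be a graph on $\{0,\dots,k\}$, and let $\sigma\neq0$ be separable. On a product of open boxes, the function*

$$
\sigma\prod_{\{p,q\}\in H}e^{a_pa_q}
$$

*is not a finite sum of terms whose graphs each omit an edge of $H$.*

*Proof.* Analytic functions on a box form an integral domain. Let $\mathbb K$ be the field of fractions of the separable functions.

First, $e^{a_pa_q}\notin\mathbb K$. Otherwise, fixing all other coordinates suitably gives $e^{ab}=Q(a,b)/Q'(a,b)$ with $Q,Q'$ separable and $Q'\neq0$. For all $b$ in some interval, the function $a\mapsto e^{ab}$ then lies in one finitely generated field over $\mathbb R$. But rationally independent values of $b$ give algebraically independent exponentials, and there are infinitely many such values. This contradicts the finite transcendence degree of that field.

For each pair $\{p,q\}$, choose a basis $\mathcal B_{pq}$ of the $\mathbb K$-span of the analytic functions of $(y_p,y_q)$. We take it to consist of such functions and to contain both $1$ and $e^{a_pa_q}$.

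We claim that the products $\prod_{p<q}b_{pq}$, with $b_{pq}\in\mathcal B_{pq}$, are linearly independent over $\mathbb K$. Given a relation, clear its denominators. Fix one pair $\{p,q\}$ and collect the relation as $\sum_{b\in\mathcal B_{pq}}b\,c_b=0$. When all variables other than $y_p,y_q$ are fixed, each $c_b$ becomes separable, and so it must vanish. Thus every $c_b$ is identically zero. Each equation $c_b=0$ is a relation among products over the remaining pairs, and repeating the argument proves the claim.

Now expand in these products. Consider the one with $b_{pq}=e^{a_pa_q}$ on the edges of $H$ and $b_{pq}=1$ elsewhere. It has coefficient $\sigma$ in the function of the lemma. It has coefficient zero in any term that omits an edge of $H$, since such a term uses the basis element 1 on that edge. ∎

**Proof of Theorem 4.5.** Section 3.2 gives the upper bound in part 1. For the lower bound, write $\mathrm{LP}_k=M/Z$, where $\mathrm{LP}_0=v$ and

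$$
M=\int e^{a_0a}\,\mathrm{LP}_{k-1}(x,\mu)\,d\mu,\qquad Z=\int e^{a_0a}\,d\mu .
$$

Let $S=[k]$. We write $\equiv$ for equality up to a finite sum of terms over forests other than the path $0,1,\dots,k$. Every such forest omits an edge of this path.

Expand as in Lemma 4.8. In (2), a partition of $S$ into several parts gives a forest that becomes disconnected when the root is removed, so it is not the path. In $M[S]$, the edge $\{0,1\}$ arises only from the summand for $y_1$. Hence

$$
\mathrm{LP}_k[S]\equiv\frac{M[S]-\mathrm{LP}_k\cdot Z[S]}{Z},\qquad 
M[S]\equiv e^{a_0a_1}\,\mathrm{LP}_{k-1}[S\setminus\{1\}],
$$

where the last factor is rooted at $y_1$. Moreover, $Z[S]=0$ for $k\ge2$, and $Z[S]\equiv e^{a_0a_1}$ for $k=1$. By induction,

$$
\mathrm{LP}_k[S]\ \equiv\ \frac{v_k-\mathrm{LP}_1(y_{k-1},\mu^*)}{\prod_{i=0}^{k-1}Z(y_i,\mu^*)}\ \prod_{i=1}^ke^{a_{i-1}a_i}.
$$

The fraction is separable and nonzero. If the network had fewer than $k$ attention layers, Lemma 4.8 would give $\mathrm{LP}_k[S]\equiv0$, contradicting Lemma 4.9.

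For part 2, let $Z$ be the denominator of $\mathrm{TA}$, written as a double integral. Up to terms that omit the edge $\{1,2\}$, the coefficient $\mathrm{TA}[\{1,2\}]$ equals

$$
\frac{2\big(v_1v_2-\mathrm{TA}(y_0,\mu^*)\big)}{Z(y_0,\mu^*)}\ e^{a_0a_1+a_1a_2+a_2a_0}.
$$

The fraction is again separable and nonzero. Every forest omits an edge of the triangle, so Lemmas 4.8 and 4.9 rule out every depth. ∎

## 5 Conclusion

We have shown that global self-attention has a strict depth hierarchy on numerical tokens. Removing one layer can cost polynomial width, whatever the precision, the positional encoding and the size of the feed-forward blocks. For position-free networks that serve all lengths, one attention layer per step of label propagation is optimal, and pairwise attention cannot replace third-order attention at any depth.

Both theorems concern exact decisions, including on inputs arbitrarily close to the boundary. They give no lower bound for approximation with a fixed margin or for a fixed finite vocabulary. The dimension $d$ in Theorem 4.2 is doubly exponential in $L$, and the exponent $c$ is very small. We leave open whether label propagation also has a polynomial width gap when positional encodings are allowed.
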